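# Functional deconvolution in a periodic setting: A short proof of the minimax bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pensky and Sapatinas (2009) showed that a block thresholding wavelet estimator attains, exactly or up to a logarithmic factor, the minimax $L^2$-risk over Besov balls in periodic functional deconvolution. We give a short proof of their upper and lower bounds, for the same estimator, over the same range of parameters and with the same powers of the logarithm.

The upper bounds rest on a pathwise inequality and one Gaussian integral. Neither a concentration inequality nor a fourth moment is needed. The lower bounds, dense and sparse, come from one family of test functions and the Cauchy–Schwarz inequality.

We also give conditions under which the bounds survive the aliasing caused by sampling on a grid.

## 1. Introduction

Suppose that a real periodic function $f(\cdot)$ on $T=[0,1]$ is to be recovered from

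$$
y(u,t)=(f*g)(u,t)+n^{-1/2}z(u,t),\qquad u\in U=[a,b],\ t\in T. \tag{1.1}
$$

Here $(f*g)(u,t)=\int_T f(x)g(u,t-x)\,dx$, the real kernel $g$ is known and periodic in its second argument, and $z$ is Gaussian white noise. The discrete counterpart of (1.1) consists of the $n=NM$ values

$$
y(u_l,t_i)=(f*g)(u_l,t_i)+\varepsilon_{li},\qquad t_i=i/N,\quad 1\le l\le M,\ 1\le i\le N, \tag{1.2}
$$

with independent standard Gaussian errors.

Pensky and Sapatinas (2009), hereafter PS, analyzed both models in the Fourier domain. Their main result (Theorem 2 below) bounds the risk of an adaptive block thresholding estimator over Besov balls. It is accompanied by minimax lower bounds (Theorem 1 below). The purpose of this paper is to prove both theorems directly.

Block thresholding was developed by Hall, Kerkyacharian and Picard (1998). Cai (1999) derived its rates from an oracle inequality when the noise is independent. In deconvolution the empirical wavelet coefficients are correlated, and the usual proofs combine a fourth moment bound with a deviation bound for each block [see PS and Chesneau (2008)]. PS obtain the latter from the inequality of Cirelson, Ibragimov and Sudakov (1976), and then split the thresholding error into four sums. Their lower bounds use two families of test functions and two lemmas from the literature.

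The shortest related argument known to us is that of Chesneau, Fadili and Starck (2010) for the blockwise James–Stein rule, applied to multichannel deconvolution by Navarro, Chesneau, Fadili and Sassi (2013). It too requires moment and concentration bounds. It covers only the dense case, with a larger power of the logarithm when $p<2$. Johnstone and Paul (2014) obtain exact rates in the dense, sparse and boundary cases, but for a different estimator and by means of a model selection oracle inequality.

Our proof keeps the oracle viewpoint of Cai (1999) and makes three simplifications.

1. The error on a block is bounded, for every realization, by the oracle error plus the *excess* of the noise over a fraction of the threshold. The excess is dominated by an exponential whose mean is explicit for any covariance matrix. This replaces the moment bound, the concentration bound and the four sums.
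2. The levels discarded by the estimator satisfy the same oracle bound as the others. All rates for regular-smooth kernels are then read off one three-term minimum, with no separate argument for $p\ge2$.
3. In the lower bounds, one wavelet is chosen from each of several groups. Groups of size two give the dense rate, and a single group gives the sparse rate.

These devices have antecedents. Pathwise bounds for thresholding, with an indicator in place of the excess, appear in Delyon and Juditsky (1996) and Chesneau, Fadili and Starck (2010). Controlling the excess of noise over a penalty is familiar from Birgé and Massart (2001) and Cavalier and Golubev (2006). Geometric decay of the risk away from a worst level is used, for example, by Johnstone and Paul (2014). The test functions form the independent blocks prior of sparse estimation [see Johnstone (2013)], and our testing step is the $\chi^2$ version of Fano's argument [see Tsybakov (2009), Chapter 2]. No result of these works is assumed below. We take as known only the standard properties of the Meyer basis and the likelihood ratio of a Gaussian shift, both stated where they are needed.

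Section 2 describes the estimator. Sections 3 and 4 state the lower and upper bounds. Section 5 discusses the passage from (1.2) to the Fourier domain. All proofs are collected in Section 6.

## 2. Construction of the wavelet estimator

Write $e_m(t)=e^{2\pi imt}$ and $h_m=\int_T h\,\overline{e_m}$. In the continuous model, let $\mu$ be Lebesgue measure on $U$ (unit mass if $a=b$). In the discrete model, let $U$ consist of the $M$ channels, each of $\mu$-mass $1/M$. As in PS, both models are taken in the form

$$
y_m(u)=g_m(u)f_m+n^{-1/2}z_m(u),\qquad m\in\mathbb Z,\ u\in U. \tag{2.1}
$$

The $z_m(u)$ are the Fourier coefficients in $t$ of a white noise $z$ on $U\times T$. That is, $z(v)$ is linear in $v$ and has law $N(0,\|v\|^2)$ for real $v\in L^2(\mu\otimes dt)$. [In the discrete model the noise term has variance $M/n=1/N$, so (2.1) is equation (2.5) of PS. That equation identifies discrete Fourier coefficients with functional ones, a point to which we return in Section 5.]

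Put

$$
\tau(m)=\int_U|g_m(u)|^2\,\mu(du),\qquad 
\hat f_m=\frac1{\tau(m)}\int_U\overline{g_m(u)}\,y_m(u)\,\mu(du).
$$

Let $\varphi_{jk}$ and $\psi_{jk}$, $0\le k<2^j$, be the periodized Meyer scaling functions and wavelets. They are real, and for each $j_0\ge0$ the functions $\varphi_{j_0k}$ and $\psi_{jk}$, $j\ge j_0$, form an orthonormal basis of $L^2(T)$. The frequencies of $\varphi_{jk}$ satisfy $|m|\le 2^{j+1}/3$, and those of $\psi_{jk}$ lie in

$$
C_j=\{m\in\mathbb Z:\ 2^j/3\le|m|\le2^{j+2}/3\}
$$

[see Meyer (1992)]. The coefficients $a_{jk}=\int_Tf\varphi_{jk}$ and $b_{jk}=\int_Tf\psi_{jk}$ are estimated by

$$
\hat a_{jk}=\sum_m\hat f_m\,\overline{(\varphi_{jk})_m},\qquad 
\hat b_{jk}=\sum_m\hat f_m\,\overline{(\psi_{jk})_m}.
$$

We write $a_j,b_j,\hat a_j,\hat b_j$ for the corresponding vectors in $\mathbb R^{2^j}$, $\|\cdot\|_p$ for the $\ell^p$-norm and $|\cdot|$ for the Euclidean norm.

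Cut each level into consecutive blocks $U_{jr}$ of length $\ln n$, the last one possibly shorter. Set $B_{jr}=\sum_{k\in U_{jr}}b_{jk}^2$ and $\hat B_{jr}=\sum_{k\in U_{jr}}\hat b_{jk}^2$. The estimator of PS is

$$
\hat f_n=\sum_k\hat a_{j_0k}\varphi_{j_0k}
+\sum_{j=j_0}^{J-1}\sum_r\mathbb I(\hat B_{jr}\ge\lambda_j)\sum_{k\in U_{jr}}\hat b_{jk}\psi_{jk}, \tag{2.2}
$$

with $j_0$, $J$ and $\lambda_j$ given in Section 4. The block length, $j_0$ and $J$ may be rounded up or down.

Throughout, $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $j$, $f$, $M$ or the points $u_l$.

## 3. Minimax lower bounds over Besov balls

For $1\le p,q\le\infty$, let

$$
p'=\min(p,2),\qquad s'=s+\tfrac12-\tfrac1p,\qquad s^*=s+\tfrac12-\tfrac1{p'}=\min(s,s').
$$

Put $\theta_j=2^{js'}\|b_j\|_p$. For a fixed primary level $j_*$, the Besov ball and its minimax risk are

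$$
B^s_{p,q}(A)=\bigl\{f:\ \|a_{j_*}\|_p+\|(\theta_j)_{j\ge j_*}\|_q\le A\bigr\},\qquad 
R_n=\inf_{\tilde f}\sup_{f\in B^s_{p,q}(A)}\mathbb E\|\tilde f-f\|^2,
$$

where $\tilde f$ ranges over all estimators.

Fix $\nu\in\mathbb R$, $\alpha\ge0$ and $\beta>0$, with $\nu>0$ if $\alpha=0$, and let

$$
w(m)=\max(|m|,1)^{-2\nu}\exp(-\alpha|m|^\beta).
$$

[The maximum only gives a meaning to $w(0)$.] The cases $\alpha=0$ and $\alpha>0$ are called *regular-smooth* and *super-smooth*. The lower bounds require that, for a constant $K_1>0$,

$$
\tau(m)\le K_1w(m),\qquad m\in\mathbb Z. \tag{3.1}
$$

**Theorem 1** (PS, Theorem 1). *Let $s>\max(0,1/p-1/2)$, $1\le p,q\le\infty$ and $A>0$. If (3.1) holds, then*

$$
R_n\ge
\begin{cases}
c\,n^{-2s/(2s+2\nu+1)}, & \alpha=0,\ \nu(2-p)<ps^*,\\
c\,(\ln n/n)^{s^*/(s^*+\nu)}, & \alpha=0,\ \nu(2-p)\ge ps^*,\\
c\,(\ln n)^{-2s^*/\beta}, & \alpha>0.
\end{cases}
$$

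When $\alpha=0$, we speak of the *dense*, *boundary* or *sparse* case according as $\nu(2-p)$ is smaller than, equal to or larger than $ps^*$. The last two occur only for $p<2$, where $p'=p$ and $s^*=s'$.

## 4. Minimax upper bounds over Besov balls

The upper bounds require that, for a constant $K_2>0$,

$$
\tau(m)\ge K_2w(m),\qquad m\in\mathbb Z. \tag{4.1}
$$

The tuning parameters are those of PS:

$$
2^{j_0}=\ln n,\qquad 2^J=n^{1/(2\nu+1)},\qquad \lambda_j=d\,n^{-1}2^{2\nu j}\ln n\qquad\text{if }\alpha=0, \tag{4.2}
$$

$$
2^{j_0}=2^J=\frac3{8\pi}\Bigl(\frac{\ln n}{2\alpha}\Bigr)^{1/\beta}\qquad\text{if }\alpha>0. \tag{4.3}
$$

Two lemmas contain all the probability that is needed. The first describes the noise, and the second treats a single block.

**Lemma 1.** *The vectors $\hat a_j-a_j$ and $\hat b_j-b_j$ are centered Gaussian, with covariance matrices at most $\sigma_j^2I$, where*

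$$
\sigma_j^2=n^{-1}\max_{|m|\le2^{j+2}/3}1/\tau(m).
$$

In particular, under (4.1) with $\alpha=0$,

$$
\sigma_j^2\le c_0n^{-1}2^{2\nu j},\qquad c_0=(4/3)^{2\nu}/K_2. \tag{4.4}
$$

**Lemma 2.** *Let $\xi$ be a centered Gaussian vector in $\mathbb R^\ell$, $\ell\le\ln n+1$, with covariance matrix at most $\sigma^2I$. Let $\lambda=D\sigma^2\ln n$ with $D>5$, and put $H(x)=x\,\mathbb I(|x|^2\ge\lambda)$. Then, for every $b\in\mathbb R^\ell$,*

$$
\mathbb E|H(b+\xi)-b|^2\le\frac{2}{(1-\sqrt{5/D})^2}\Bigl\{\min(|b|^2,\lambda)+\frac{7\sigma^2}n\Bigr\}.
$$

With $x_+=\max(x,0)$, define

$$
\varrho_1=
\begin{cases}
\dfrac{(2\nu+1)(2/p-1)_+}{2s+2\nu+1}, & \nu(2-p)<ps^*,\\[2mm]
(1-p/q)_+, & \nu(2-p)=ps^*,\\
0, & \nu(2-p)>ps^*.
\end{cases}
$$

**Theorem 2** (PS, Theorem 2). *Let $s>1/p'$, $1\le p,q\le\infty$ and $A>0$, and assume (4.1). Let $\hat f_n$ be given by (2.2), with (4.2) and $d>5c_0$ if $\alpha=0$, and with (4.3) if $\alpha>0$. Then*

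$$
\sup_{f\in B^s_{p,q}(A)}\mathbb E\|\hat f_n-f\|^2\le
\begin{cases}
C\,n^{-2s/(2s+2\nu+1)}(\ln n)^{\varrho_1}, & \alpha=0,\ \nu(2-p)<ps^*,\\
C\,(\ln n/n)^{s^*/(s^*+\nu)}(\ln n)^{\varrho_1}, & \alpha=0,\ \nu(2-p)\ge ps^*,\\
C\,(\ln n)^{-2s^*/\beta}, & \alpha>0.
\end{cases}
$$

**Remark 1.** PS leave $d$ unspecified in their statement. Their proof takes it to be at least nine times the constant which, in the proof of their Lemma 2, bounds the covariance matrices as $c_0$ does here. Our proof uses $c_0$ only in that role, so the condition $d>5c_0$ is no additional restriction. It does not involve $s$, $p$, $q$ or $A$, and the estimator is therefore adaptive.

**Remark 2.** Theorem 2 assumes only (4.1), but the fourth moment bound in Lemma 1 of PS also invokes (3.1). The proof below does not use (3.1).

## 5. Discussion: the sampled model and its Fourier form

Theorems 1 and 2 concern (2.1), as do the proofs in PS. If the grid values (1.2) are taken literally, their discrete Fourier transform mixes frequencies that are congruent modulo $N$.

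For the upper bounds, some condition on $N$ is then unavoidable. Indeed, suppose that $g$ does not depend on $u$ and that $N$ stays fixed while $M\to\infty$. If $h$ is the trigonometric polynomial with $h*g=\sin(2\pi Nt)$, then all multiples of $h$ produce the same law of the data.

The following complement is not needed for Theorems 1 and 2. It shows that, when the decay of $\tau$ is known from both sides, it suffices for the grid to resolve the levels used by the estimator.

**Proposition 1.** *Suppose that the data are (1.2), with integrable kernels $g(u_l,\cdot)$.*

(i) *Theorem 1 holds for all $N$ and $M$.*

(ii) *If (3.1) and (4.1) both hold and $N\ge2^{J+1}$, then Theorem 2 holds for the estimator computed from $y_m(u_l)=N^{-1}\sum_iy(u_l,t_i)\overline{e_m(t_i)}$.*

## 6. Proofs

### 6.1. Lower bounds

**Proof of Theorem 1.** Let $\mathbb P_f$ be the law of the data. The Gaussian shift (Cameron–Martin) formula states that, under $\mathbb P_f$,

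$$
d\mathbb P_{f+h}/d\mathbb P_f=\exp\bigl\{\sqrt n\,z(h*g)-n\|h*g\|^2/2\bigr\}.
$$

By Parseval's identity, it follows that

$$
\mathbb E_f\,(d\mathbb P_{f+h}/d\mathbb P_f)^2=\exp(n\|h*g\|^2)=\exp\Bigl(n\sum_m\tau(m)|h_m|^2\Bigr). \tag{6.1}
$$

Fix a level $j\ge\max(j_*,2)$ and let $\bar\tau_j=K_1\max_{m\in C_j}w(m)$. Split the $2^j$ indices into $G$ groups $I_1,\dots,I_G$ of equal size $Q\ge2$. Draw $\omega_i$ uniformly from $I_i$, independently for each $i$, and set

$$
f_\omega=\gamma\sum_{i=1}^G\psi_{j\omega_i},\qquad 
\gamma^2=\min\Bigl\{A^22^{-2js'}G^{-2/p},\ \frac{\ln Q}{2n\bar\tau_j}\Bigr\},\quad\gamma>0.
$$

The first entry of the minimum ensures that $f_\omega\in B^s_{p,q}(A)$.

Given an estimator $\tilde f$ with wavelet coefficients $\tilde b_{jk}$, let $\hat\omega_i$ maximize $\tilde b_{jk}$ over $k\in I_i$. Since $x^2+(\gamma-y)^2\ge\gamma^2/2$ whenever $x\ge y$,

$$
\|\tilde f-f_\omega\|^2\ge\frac{\gamma^2}2\sum_{i=1}^G\mathbb I(\hat\omega_i\ne\omega_i). \tag{6.2}
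$$

Fix $i$ and condition on the other coordinates of $\omega$. Let $\mathbb P_\circ$ be the law of the data when the $i$th term of $f_\omega$ is deleted. Let $\Lambda_k$ be the likelihood ratio of the hypothesis $\omega_i=k$ with respect to $\mathbb P_\circ$. By (6.1), $\mathbb E_\circ\Lambda_k^2\le\exp(n\gamma^2\bar\tau_j)\le Q^{1/2}$. The conditional probability that $\hat\omega_i=\omega_i$ is therefore

$$
\frac1Q\,\mathbb E_\circ\Lambda_{\hat\omega_i}\le\frac1Q\Bigl(\mathbb E_\circ\sum_{k\in I_i}\Lambda_k^2\Bigr)^{1/2}\le Q^{-1/4}\le2^{-1/4}.
$$

Averaging (6.2) over $\omega$ and the data gives $R_n\ge cG\gamma^2$. The choices $Q=2$ and $Q=2^j$ yield, respectively,

$$
R_n\ge c\min\Bigl\{2^{-2js},\frac{2^j}{n\bar\tau_j}\Bigr\},\qquad 
R_n\ge c\min\Bigl\{2^{-2js'},\frac{j}{n\bar\tau_j}\Bigr\}. \tag{6.3}
$$

If $\alpha=0$, then $\bar\tau_j\le C2^{-2\nu j}$. In the dense case, use the first bound with $2^j\asymp n^{1/(2s+2\nu+1)}$. Otherwise $s'=s^*$, and we use the second with $2^j\asymp(n/\ln n)^{1/(2s^*+2\nu)}$.

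If $\alpha>0$, take the least $j$ with $2^j\ge3(2\ln n/\alpha)^{1/\beta}$. Then $\bar\tau_j\le C2^{2|\nu|j}n^{-2}\le n^{-1}$. The better of the two bounds in (6.3) is $c2^{-2js^*}\asymp(\ln n)^{-2s^*/\beta}$. $\square$

### 6.2. Upper bounds

**Proof of Lemma 1.** For a real trigonometric polynomial $h$, the function $v(u,t)=\sum_mh_mg_m(u)e_m(t)/\tau(m)$ is real. By (2.1),

$$
\sum_m(\hat f_m-f_m)\overline{h_m}=n^{-1/2}z(v)\sim N\Bigl(0,\ n^{-1}\sum_m|h_m|^2/\tau(m)\Bigr).
$$

Take $h=\sum_kx_k\psi_{jk}$ with $x\in\mathbb R^{2^j}$. The left-hand side is then $\sum_kx_k(\hat b_{jk}-b_{jk})$, and its variance is at most $\sigma_j^2\|h\|^2=\sigma_j^2|x|^2$. The same argument applies to $h=\sum_kx_k\varphi_{jk}$. $\square$

**Proof of Lemma 2.** Put $t=\sqrt\lambda$, $\kappa=\sqrt{5/D}<1$, $\rho=\min(|b|,t)$ and $\zeta=(|\xi|-\kappa t)_+$. We claim that, for every value of $\xi$,

$$
(1-\kappa)\,|H(b+\xi)-b|\le\rho+\zeta. \tag{6.4}
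$$

If $|b+\xi|\ge t$, then $t\le|b|+\kappa t+\zeta$, and so $(1-\kappa)t\le\rho+\zeta$. The error is $|\xi|\le\kappa t+\zeta\le(\kappa\rho+\zeta)/(1-\kappa)$.

If $|b+\xi|<t$, the error is $|b|\le(1+\kappa)t+\zeta$, and so $|b|\le(1+\kappa)\rho+\zeta$. In both cases (6.4) follows.

It remains to bound $\mathbb E\zeta^2$. We have $\zeta^2\le(|\xi|^2-5\sigma^2\ln n)_+$, and $x_+\le e^x$ for all real $x$. Hence, if $v_1,\dots,v_\ell\le\sigma^2$ are the eigenvalues of the covariance matrix,

$$
\frac{2\,\mathbb E\zeta^2}{5\sigma^2}\le n^{-2}\,\mathbb E\exp\Bigl(\frac{2|\xi|^2}{5\sigma^2}\Bigr)
=n^{-2}\prod_{i=1}^\ell\Bigl(1-\frac{4v_i}{5\sigma^2}\Bigr)^{-1/2}\le n^{-2}5^{\ell/2}\le\frac en,
$$

because $\sqrt5<e$. Thus $\mathbb E\zeta^2\le7\sigma^2/n$. Now square (6.4) and take expectations. $\square$

**Proof of Theorem 2.** Let $f\in B^s_{p,q}(A)$, and note that $s>1/p'$ means $s^*>1/2$. By Hölder's inequality, for $j\ge j_0$,

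$$
|b_j|\le\|b_j\|_{p'}\le2^{j(1/p'-1/p)}\|b_j\|_p=\theta_j2^{-js^*}\le A2^{-js^*}. \tag{6.5}
$$

If $\alpha>0$, the estimator is linear. By Lemma 1 and (6.5), its risk is at most $2^J\sigma_J^2+C2^{-2Js^*}$. By (4.3), $\exp(\alpha|m|^\beta)\le n^{1/2}$ for $|m|\le2^{J+2}/3$. The first term is therefore at most $n^{-1/2}$ times a power of $\ln n$, and the second is of order $(\ln n)^{-2s^*/\beta}$, as required.

Now let $\alpha=0$. To each block at a level $j<J$, apply Lemma 2 with $\sigma^2=c_0n^{-1}2^{2\nu j}$ and $D=d/c_0$. The remainders $7\sigma^2/n$ add up to at most $Cn^{-2}2^{(2\nu+1)J}\le C/n$.

On a block at a level $j\ge J$, the squared error is $B_{jr}$. This equals $\min(B_{jr},\lambda_j)$, because

$$
B_{jr}\le A^22^{-j}\le Cn^{-1}2^{2\nu j}\le\lambda_j .
$$

Adding the contribution of the scaling coefficients, which is at most $2^{j_0}\sigma_{j_0}^2$, we obtain

$$
\mathbb E\|\hat f_n-f\|^2\le C\sum_{j\ge j_0}S_j+\frac{C(\ln n)^{2\nu+1}}n,\qquad S_j=\sum_r\min(B_{jr},\lambda_j). \tag{6.6}
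$$

The last term in the bound is negligible in comparison with the asserted rates.

The quantity $\min(B,\lambda)$ is at most each of $\lambda$, $\lambda^{1-p'/2}B^{p'/2}$ and $B$. Level $j$ has at most $C2^j/\ln n$ blocks, and $\sum_rB_{jr}^{p'/2}\le\|b_j\|_{p'}^{p'}$ since $p'\le2$. Hence (6.5) gives

$$
S_j\le C\min\bigl\{n^{-1}2^{(2\nu+1)j},\ \ \epsilon^{1-p'/2}\theta_j^{p'}2^{-\delta j},\ \ 2^{-2s^*j}\bigr\}, \tag{6.7}
$$

where $\epsilon=\ln n/n$ and $\delta=p's^*-\nu(2-p')$. The dense, boundary and sparse cases are $\delta>0$, $\delta=0$ and $\delta<0$.

For positive $X,Y,x,y$, summing two geometric series from the point where they cross gives

$$
\sum_{j\in\mathbb Z}\min(X2^{xj},Y2^{-yj})\le C_{x,y}\,X\,(Y/X)^{x/(x+y)}. \tag{6.8}
$$

*Dense case.* Apply (6.8) to the first two entries of (6.7), using $\theta_j\le A$. Here $x=2\nu+1$, $x+y=p'(2s+2\nu+1)/2$ and $Y/X=n^{p'/2}(\ln n)^{1-p'/2}$. Therefore

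$$
\sum_jS_j\le Cn^{-1}\bigl\{n(\ln n)^{2/p'-1}\bigr\}^{(2\nu+1)/(2s+2\nu+1)}=Cn^{-2s/(2s+2\nu+1)}(\ln n)^{\varrho_1}.
$$

*Sparse case.* Apply (6.8) to the last two entries. Here $X=\epsilon^{1-p/2}$, $Y=1$, $y=2s^*$ and $x+y=(2-p)(s^*+\nu)$. Therefore

$$
\sum_jS_j\le CX^{y/(x+y)}=C\epsilon^{s^*/(s^*+\nu)}.
$$

*Boundary case.* Now $1-p/2=s^*/(s^*+\nu)$. Use the middle entry for $j<J$ and the last for $j\ge J$. We have $\sum_{j_0\le j<J}\theta_j^p\le A^pJ^{(1-p/q)_+}$, by Hölder's inequality if $p<q$ and by $\|\cdot\|_p\le\|\cdot\|_q$ otherwise. Also, since $2s^*>1$,

$$
2^{-2Js^*}\le Cn^{-2s^*/(2\nu+1)}\le Cn^{-s^*/(s^*+\nu)}. \tag{6.9}
$$

As $J\le C\ln n$, we conclude that $\sum_jS_j\le C\epsilon^{s^*/(s^*+\nu)}(\ln n)^{(1-p/q)_+}$. $\square$

### 6.3. The sampled model

**Proof of Proposition 1.** (i) In the model (1.2), the likelihood ratios of Section 6.1 satisfy $\mathbb E_\circ\Lambda_k^2=\exp(n\gamma^2D_k)$, where

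$$
D_k=n^{-1}\sum_{l,i}(\psi_{jk}*g)^2(u_l,t_i).
$$

Only the frequencies of $g$ in $C_j$ contribute to $\psi_{jk}*g$. Thus, at every point $(u,t)$, Bessel's inequality gives

$$
\sum_k(\psi_{jk}*g)^2(u,t)\le\sum_{m\in C_j}|g_m(u)|^2 .
$$

The set $C_j$ has $2^{j+1}$ elements, so $\sum_kD_k\le2^{j+1}\bar\tau_j$. Hence there are $2^{j-1}$ indices with $D_k\le4\bar\tau_j$. Form the groups from these indices only, with $Q=2$ or $Q=2^{j-1}$, and replace $\bar\tau_j$ by $4\bar\tau_j$ in the definition of $\gamma$. The argument of Section 6.1 then gives (6.3) with a smaller $c$.

(ii) The estimator uses only frequencies $|m|\le2^{J+1}/3\le N/3$. The corresponding $e_m$ are orthonormal on the grid, so the noise in these $y_m(u_l)$ has the same joint law as in (2.1).

By (6.5) and $s^*>1/2$, the Fourier series of $f$ converges absolutely. The mean of $y_m(u_l)$ is therefore $\sum_{m'\equiv m}g_{m'}(u_l)f_{m'}$, with congruence modulo $N$. Thus the only change is that $\hat f_m$ acquires a bias $\eta_m$.

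The terms with $m'\ne m$ have $|m'|\ge2N/3>|m|$. Since $w$ is positive and eventually decreasing in $|m|$, (3.1) and (4.1) give $\tau(m')\le C\tau(m)$. By the Cauchy–Schwarz inequality in $L^2(\mu)$,

$$
|\eta_m|\le\sum_{m'\equiv m,\ m'\ne m}\Bigl(\frac{\tau(m')}{\tau(m)}\Bigr)^{1/2}|f_{m'}|\le C\sum_{m'\equiv m,\ m'\ne m}|f_{m'}|.
$$

Only wavelet levels with $2^j\ge N/2$ contribute to these $f_{m'}$. For such a level, each residue class contains at most $C2^j/N$ elements of $C_j$. Apply the Cauchy–Schwarz inequality within each class and the triangle inequality over levels. By (6.5),

$$
|\eta|=\Bigl(\sum_{|m|\le N/3}|\eta_m|^2\Bigr)^{1/2}\le C\sum_{2^j\ge N/2}(2^j/N)^{1/2}|b_j|\le CN^{-s^*}\le C2^{-Js^*}.
$$

By Bessel's inequality, the squared biases of the coefficients $\hat a_{j_0k}$ and $\hat b_{jk}$ in (2.2) sum to at most $|\eta|^2$. On a block with true coefficients $b$ and bias $b'$, apply Lemma 2 to $b+b'$ and use

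$$
\min(|b+b'|^2,\lambda)\le2\min(|b|^2,\lambda)+2|b'|^2 .
$$

The risk bounds of Section 6.2 then hold with larger constants and an additional term $C|\eta|^2\le C2^{-2Js^*}$.

For $\alpha>0$, this term has the asserted order. For $\alpha=0$, it is at most $Cn^{-s^*/(s^*+\nu)}$ by (6.9), which suffices when $\delta\le0$. It also suffices when $\delta>0$, because then

$$
s^*(2s+2\nu+1)-2s(s^*+\nu)=\delta/p'>0 . \qquad\square
$$
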